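# Small steps without solution paths: the Aubin property in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the Aubin property, an equation $f(x)=\pi$ can be solved by moving its right-hand side to $\pi$ in arbitrarily small steps. We ask whether these steps can be replaced by a continuous path of solutions, as is known to be possible in finite dimension. On every infinite-dimensional real Banach space we construct a real Lipschitz function whose inverse has the Aubin property globally, but has no continuous selection on any interval. So the function is strictly monotone along no continuous curve, wherever the curve may start. Its Lipschitz constant and its rank of stability are bounded by absolute constants, and it can be chosen uniformly close to any linear functional of norm one. We also derive consequences for finite-dimensional restrictions and for curves of steepest descent.

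**Key words.** Aubin property, metric regularity, descent methods, continuation, Lipschitz quotient, path lifting.

## 1 Introduction

Many solution procedures are regarded as discretizations of a curve: continuation methods follow a path of solutions, and descent methods follow a flow. In this paper we show that Lipschitz stability, although it guarantees that the discrete procedure works with arbitrarily small steps, does not guarantee that any such curve exists.

We consider the equation
$$f(x)=p,\qquad f:X\to P, \tag{1.1}$$
where $X,P$ are real Banach spaces and $f$ is Lipschitz, and we put $S=f^{-1}$. Klatte and Kummer [8] proved that the Aubin property of $S$ is equivalent to the applicability of a descent scheme, called ALG1, in arbitrary Banach spaces. Calmness has a similar characterization. In [8, Section 3.2] they explain what separates the two properties. Under the Aubin property one may prescribe the next right-hand side on the segment towards the target $\pi$, and so proceed by small steps. Under calmness one may have to jump.

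This raises the question whether the small steps can be made infinitesimal. Its weakest form is:

*If $S$ has the Aubin property everywhere, is there at least one segment of right-hand sides over which (1.1) has a continuous solution?*

Positive answers are known under compactness or convexity. Lipschitz maps whose inverse has the Aubin property globally are the Lipschitz quotients of Bates, Johnson, Lindenstrauss, Preiss and Schechtman [1], who lift curves through such maps in finite dimension. Drusvyatskiy, Ioffe and Lewis [3] obtain curves of descent as limits of small steps between level sets, assuming that bounded closed subsets of the sublevel sets are compact. Dontchev [2] obtains continuous local selections if $S$ is locally closed- and convex-valued. On the negative side, regularity in infinite dimension need not be visible in the derivatives at a given point, see the examples in [1, 7]. Highly branched Lipschitz quotients are constructed in [6] on spaces containing $\ell_1$. We know of no earlier example, in Hilbert space or elsewhere, of a regular Lipschitz function without any solution path.

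Our main result, Theorem 2, provides such a function, with $P=\mathbb R$, on **every** infinite-dimensional Banach space. The situation resembles that of Peano's theorem, which fails in every such space [4], and which may fail at all initial points simultaneously if the space has an infinite-dimensional separable quotient [5]. In our problem, however, no differential equation restricts the curve. All continuous curves have to be excluded, while linear openness has to be kept at every point.

Section 2 contains the definitions, two known facts and an example in which paths fail at a particular point. The main work is done in Section 3, where we change a function near one of its levels so that no curve can cross this level. To this end we fill a thin layer with disjoint "horns". The packing is in the spirit of a Sierpiński carpet, and the horns are versions of the twisted cones used for John domains. In Section 4 we repeat the change at a dense set of levels and discuss the consequences.

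## 2 Notions of stability, runs and paths

We write $B(x,r)$ for closed balls and $\operatorname{Lip}f$ for the least Lipschitz constant of $f$.

**Definition 1** Let $f:X\to P$ be continuous, $S=f^{-1}$ and $p\ne\pi$.

a. $S$ has the *global Aubin property with rank $L$* if
$$\operatorname{dist}(x,S(q))\le L\|q-f(x)\|\qquad\forall x\in X,\ q\in P. \tag{2.1}$$

b. For $\lambda>0$, a *$\lambda$-run* from $p$ to $\pi$ consists of a partition $p=p_1,\dots,p_m=\pi$ of the segment $[p,\pi]$ and points $x_k\in S(p_k)$ with
$$\lambda\|x_{k+1}-x_k\|\le\|p_{k+1}-p_k\|. \tag{2.2}$$
Its *mesh* is $\max_k\|p_{k+1}-p_k\|$.

c. A *solution path* over $[p,\pi]$ is a continuous map $\xi:[p,\pi]\to X$ with $f(\xi(q))=q$ for all $q\in[p,\pi]$. ◇

**Remark 1** (i) On a segment, (2.2) is the descent condition (3.2)(i) of ALG1; cf. [8, Remark 3]. Under (2.1) and $\lambda<1/L$, every partition and every $x_1\in S(p)$ belong to some $\lambda$-run.

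(ii) For $P=\mathbb R$, a solution path exists if and only if $f$ is strictly monotone along some continuous curve defined on a nondegenerate interval. Indeed, such a curve can be reparametrized by the values of $f$. ◇

The next two lemmas are standard; cf. [1, 3].

**Lemma 1** Fix $\lambda>0$ and $p\neq\pi$. If a compact set $K$ contains the points of $\lambda$-runs from $p$ to $\pi$ with arbitrarily small mesh, then there is a Lipschitz solution path over $[p,\pi]$. If all these runs start at $x$, so does the path. ◇

*Proof.* The piecewise linear interpolants are $1/\lambda$-Lipschitz and take values in the closed convex hull of $K$, which is compact. A subsequence converges uniformly. Its limit is a solution path since $f$ is continuous. □

For $f:X\to\mathbb R$ we shall use the two-sided slope condition
$$\limsup_{y\to x}\frac{f(y)-f(x)}{\|y-x\|}\ge\mu\quad\text{and}\quad\limsup_{y\to x}\frac{f(x)-f(y)}{\|y-x\|}\ge\mu\qquad\forall x\in X. \tag{2.3}$$

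**Lemma 2** For continuous real functions, (2.3) with $\mu>0$ implies (2.1) with $L=1/\mu$, and (2.1) with fixed $L$ is preserved under uniform limits. ◇

*Proof.* Let $q<f(x)$; the other case is symmetric. By the intermediate value theorem, $\operatorname{dist}(x,S(q))=\operatorname{dist}(x,\{f\le q\})$. Under (2.3), Ekeland's principle bounds the latter by $(f(x)-q)/\mu$, see [3, Lemma 2.5]. If $f_k\to f$ uniformly and $\delta>0$, then $\{f_k\le q-\delta\}\subset\{f\le q\}$ for large $k$. This gives the second statement. □

**Example 1.** It is easy to spoil a single initial point. In the spirit of the function $\inf_k x_k$ considered in [7], put
$$f(x)=|x_0|-\sup_{j\ge1}\Big(x_j-\sup_{i\ge1,\,i\ne j}x_i-\frac1j\Big),\qquad x=(x_0,x_1,\dots)\in\ell_2 .$$
Increasing $|x_0|$, or $x_j$ for an almost maximizing $j$, shows (2.1) with $L=1$. The set $\{f<0\}$ is covered by the disjoint open sets on which the $j$-th bracket is positive, and each of them has positive distance from the origin. Hence no solution path leads from $0\in S(0)$ to negative values. Of course, this function has many other solution paths. ◇

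## 3 Stability and barriers

### 3.1 The framework

In this section $\dim X=\infty$, all functions are real-valued, and
$$c=1/200 .$$
By Riesz' lemma, every proper closed subspace $E$ admits a unit vector $u$ with $\operatorname{dist}(u,E)\ge\frac12$. We call $u$ *transversal* to $E$. Let $\operatorname{dens}X$ be the least cardinality of a dense subset of $X$. The closed span of fewer than $\operatorname{dens}X$ finite-dimensional subspaces is proper. For separable $X$, this means finitely many subspaces.

We say that $f$ *increases at rate $a$ along the unit vector $v$* on a convex set $\Omega$ if
$$f(y+\tau v)\ge f(y)+a\tau\qquad\text{whenever }\tau\ge0\text{ and }y,\,y+\tau v\in\Omega .$$
If such a $v$ exists, $f$ is *$a$-increasing* on $\Omega$.

**Definition 2** Let $\ell\in\mathbb R$.

a. The level $\ell$ is a *barrier* for $f$ if there is no continuous $\xi:[-1,1]\to X$ with $f(\xi(t))<\ell$ for $t<0$ and $f(\xi(t))>\ell$ for $t>0$.

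b. The level $\ell$ is *tame* if there is $r_0>0$ such that, whenever $|f(x)-\ell|\le r_0$ and $0<r\le r_0$,

- **(R1)** $f$ is $c$-increasing on $B(x,r)$;
- **(R2)** $f$ is $\frac34$-increasing on $B(x',c^4r)$ for some $x'\in B(x,r)$ with $f(x')=f(x)$.

c. $\mathcal A(\mu)$ is the class of functions $f$ with $\operatorname{Lip}f<2$ which satisfy (2.3) and whose tame levels are dense in $\mathbb R$. ◇

The tame levels form an open set. Our aim is to turn a tame level into a barrier without leaving $\mathcal A(\mu)$. Condition (R2) will prevent the constants from deteriorating when this is repeated.

After magnification, a tame level gives a function $s$ with
$$\operatorname{Lip}s\le2,\qquad\text{(R1) and (R2) hold for $s$ whenever } |s(x)|\le1,\ 0<r\le500. \tag{3.1}$$
We fix such a function in Sections 3.2 and 3.3.

### 3.2 Horns

Two further constants are needed. The first, $\kappa\in(0,1)$, is determined in the proof of Lemma 5 from $c$ alone. The second, $\varepsilon>0$, is sufficiently small depending on $\kappa$ only. Constants in $O(\cdot)$ depend only on $\kappa$.

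Choose an open dense set $G\subset(0,\infty)$ such that $G\cap(0,t)$ has measure at most $\varepsilon^2t$ for all $t>0$. Let $h_0(t)$ be the integral over $[0,t]$ of the function which equals $2c$ on $G$ and $\varepsilon^2$ elsewhere.

**Definition 3** A *positive horn* is given by a unit-speed $C^1$ curve $\gamma:[0,T]\to X$, its *axis*, which lies in a finite-dimensional subspace. With $T=T_0+4\varepsilon$, we require:

- **(H1)** $\kappa\le T_0\le1/\kappa$ and, for $0<t<t'\le T$,
$$\|\gamma(t')-\gamma(t)\|\ge\kappa(t'-t),\qquad\|\gamma'(t')-\gamma'(t)\|\le\frac{t'-t}{\kappa t}.$$
- **(H2)** $s(\gamma(t))>-1+\kappa t$ on $[0,T]$, $\ s(\gamma(t))\le1-\kappa\varepsilon t$ on $[0,T_0]$, and $s(\gamma(T_0))=1-\varepsilon$.
- **(H3)** $\gamma'$ equals a constant vector $v$ on $[T_0,T]$. On $B(\gamma(T_0),\kappa)$, the function $s$ increases at rate $\frac12$ along $v$ and is also $\frac34$-increasing.

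A *negative horn* is defined in the same way with $-s$ in place of $s$. The point $\gamma(0)$ is the *apex*. ◇

To each horn we assign the radius function $h$ which equals $h_0$ on $[0,T_0]$ and continues with slope $2c$ on $[T_0,T]$. Then
$$\varepsilon^2\le h'\le2c\ \text{ a.e.},\qquad h\le\frac{\varepsilon}{20},\qquad h(t)=O(\varepsilon t),\qquad h(t)\le2\varepsilon^2t\ \text{ for }t\le T_0. \tag{3.2}$$
Further, we put
$$H(x)=\max_{0\le t\le T}\big(h(t)-\|x-\gamma(t)\|\big),\qquad d(x)=\operatorname{dist}(x,\gamma([0,T])).$$
A maximizing $t$ is called *active* for $x$. The function $H$ is 1-Lipschitz, and $\{H\ge0\}$ is the union of the balls $B(\gamma(t),h(t))$.

**Lemma 3** Let $0<t_*\le T$, $x\in B(\gamma(t_*),\sqrt\varepsilon\,t_*)$ and $d=d(x)$.

(i) If $t$ is active for $x$, then $\|x-\gamma(t)\|\le2d$.

(ii) If $d>0$, there is a unit vector $n$ with
$$H(y+\tau n)\le H(y)-0.9\,\tau\qquad\forall y\in B(x,d/100),\ \ 0\le\tau\le\sqrt\varepsilon\,t_*.$$
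In particular, $H$ is $0.9$-increasing on $B(x,d/100)$. ◇

*Note.* By (3.2), the lemma applies to every $x$ with $H(x)>0$, with $t_*$ active for $x$.

*Proof.* Put $U=B(\gamma(t_*),3\sqrt\varepsilon\,t_*)$. If $t$ is active for a point of $U$, comparison with $t_*$ gives
$$\kappa|t-t_*|\le\|\gamma(t)-\gamma(t_*)\|\le h(t)+6\sqrt\varepsilon\,t_*.$$
Hence $|t-t_*|=O(\sqrt\varepsilon\,t_*)$ by (3.2). The same bound holds for the parameter $t_0$ of a point $z=\gamma(t_0)$ of the axis nearest to $x$. By (H1), all these parameters lie in an interval $I$ on which $\|\gamma'-\gamma'(t_*)\|\le0.01$. In particular, $\|\gamma(t)-\gamma(t')\|\ge0.99|t-t'|$ on $I$.

(i) This follows from
$$\|x-\gamma(t)\|-d\le h(t)-h(t_0)\le(\|x-\gamma(t)\|+d)/99 .$$

(ii) Put $n=(x-z)/d$, $\nu=\tau/d$ and $\bar y=y+\nu(y-z)\in U$. Let $t$ be active for $\bar y$, and put
$$t'=\frac{t+\nu t_0}{1+\nu}\in I,\qquad\Delta=|t'-t_0|.$$
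Since $t-t'=\nu(t'-t_0)$, we have
$$\|(1+\nu)\gamma(t')-\gamma(t)-\nu z\|\le0.02\,\nu\Delta,\qquad h(t)\le h(t')+0.01\,\nu\Delta .$$
Therefore
$$H(\bar y)\le h(t')-(1+\nu)\|y-\gamma(t')\|+0.03\,\nu\Delta\le H(y)-\nu\big(\|y-\gamma(t')\|-0.03\,\Delta\big).$$
Here $0.99\Delta\le\|y-\gamma(t')\|+1.01d$ and $\|y-\gamma(t')\|\ge0.99d$. So the last bracket is at least $0.92d$. It remains to observe that $\|\bar y-(y+\tau n)\|\le0.01\tau$. □

### 3.3 Room for a further horn

A *system* is a well-ordered family of horns, of either sign, such that

- **(H4)** $H_\alpha(\gamma_{\alpha'}(t))<-\kappa t$ for all $t$ whenever $\alpha<\alpha'$.

We call it *small* if it has fewer than $\operatorname{dens}X$ members. The room left by a system is described by the 2-Lipschitz function
$$b=\max\{\,|s|-1,\ \sup_\alpha H_\alpha\,\}.$$

**Lemma 4** Given a small system, let $b(a)\le0$ and $0<r\le\frac1{10}$. Then there is $e$ with $\|e\|\le2$ and
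$$b(a+\tau e)\le-c^2\tau\qquad\forall\tau\in[c^3r,r].\qquad◇$$

*Proof.* Call a ball $B(\gamma_\alpha(t),h_\alpha(t))$ *critical* if
$$h_\alpha(t)\ge c^5r\quad\text{and}\quad\|a-\gamma_\alpha(t)\|\le h_\alpha(t)+2r .$$
For a critical ball,
$$r+\|a-\gamma_\alpha(t)\|=O(h_\alpha(t))=O(\varepsilon t). \tag{3.3}$$
If horns $\alpha<\alpha'$ both had critical balls, the second one with parameter $t$, then
$$H_\alpha(\gamma_{\alpha'}(t))\ge-2r-\|a-\gamma_{\alpha'}(t)\|\ge-O(\varepsilon t),$$
contrary to (H4). So all critical balls belong to one horn, whose index we omit.

We first find a unit vector $e_0$ such that, for $0\le\tau\le r$ and all critical balls,
$$|s(a+\tau e_0)|\le1-c\tau,\qquad\|a+\tau e_0-\gamma(t)\|\ge h(t)+c\tau. \tag{3.4}$$

*Case 1: there is no critical ball.* Let $v_0$ be a direction given by (R1) on $B(a,r)$. Take $e_0=-v_0$ if $s(a)\ge0$, and $e_0=v_0$ otherwise.

*Case 2: some critical ball has a parameter $t\le T_0$.* The quantities in (3.3) are now $O(\varepsilon^2t)$, whereas $|s(\gamma(t))|\le1-\kappa\varepsilon t$. Hence $|s|\le1-r$ on $B(a,r)$. Moreover $d(a)>0$: the apex is the only point of the axis with $H\le0$, and its distance from $\gamma(t)$ is at least $\kappa t$. So we may take $e_0=n$ from Lemma 3(ii).

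*Case 3: there are critical balls, and all have parameters $t>T_0$.* By symmetry, let the horn be positive. Take $e_0=-v$. The ball $B(a,r)$ lies within distance $O(\varepsilon)$ of $\gamma(T_0)$. Thus $s$ is positive there, and (H3) gives the first inequality in (3.4).

For a critical parameter $t$, put $q=t+\tau-T_0=O(\varepsilon)$ and $z=\gamma(T_0)+qv$. Then $\|a-\tau v-\gamma(t)\|=\|a-z\|$, and we claim that
$$\|a-z\|\ge h(T_0)+2cq=h(t)+2c\tau .$$
For $q\le4\varepsilon$ this follows from $H(a)\le0$. For $q>4\varepsilon$ we have $s(z)\ge1-\varepsilon+q/2\ge1+q/4$ and $s(a)\le1$. Hence $\|a-z\|\ge q/8$, which suffices since $h(T_0)=O(\varepsilon^2)$.

Having (3.4), let $u$ be transversal to the closed span of $a$, $e_0$ and all axes. Put $e=e_0+\frac c4u$, and let $y=a+\tau e$ with $c^3r\le\tau\le r$. Then $|s(y)|\le1-c\tau/2$. The difference $\|y-\gamma_\alpha(t)\|-h_\alpha(t)$ is at least

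- $3c\tau/4$ for critical balls, by (3.4);
- $c\tau/8-c^2\tau$ if $h_\alpha(t)<c^5r$, by transversality;
- $r/2$ for all remaining balls, since their distance from $a$ exceeds $2r$.

Each of these bounds is at least $c^2\tau$. □

The constants in the conclusion of Lemma 4 do not depend on $\kappa$. This allows us to close the induction.

**Lemma 5** There is an absolute constant $\kappa$ such that, for sufficiently small $\varepsilon$, every small system can be extended by a horn with prescribed sign and any prescribed apex $a$ satisfying $b(a)<0$. ◇

*Proof.* By symmetry, we construct a positive horn. We define a polygon $\omega:[0,4]\to X$ and then smooth it.

*Leaving the given horns.* Put $D=c^2/10$. Choose $J\ge1$ with $2^{-J}D\le-b(a)$, and put $D_j=2^{j-J}D$ and $y_0=a$. Given $y_j$ with $b(y_j)\le-D_j$ and $j<J$, apply Lemma 4 at $y_j$ with $r=2D_j/c^2$, and put $y_{j+1}=y_j+re$. Then $b(y_{j+1})\le-D_{j+1}$.

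On the whole segment $[y_j,y_{j+1}]$ we have $b\le-c^2D_j/8$. Indeed, Lemma 4 covers $\tau\ge D_j/8$, and the Lipschitz bound for $b$ covers $\tau\le D_j/8$. Let $\omega=a$ on $[0,D_0]$, and let $\omega$ run linearly from $y_j$ to $y_{j+1}$ on $[D_j,D_{j+1}]$. Then
$$b(\omega(t))\le-c^2t/16\qquad(0\le t\le D). \tag{3.5}$$

*Reaching the level 1.* In this part the other horns are ignored. Put $y=y_J$, so that $|s(y)|\le1-D$. Let $v_0$ be given by (R1) on $B(y,500)$. There is $\tau_0\in(0,400]$ with $s(y+\tau_0v_0)=1$. Put $\rho=c^4D/20$. By (R2), there are a point $x'\in B(y+\tau_0v_0,D/10)$ with $s(x')=1$ and a unit vector $v_1$ along which $s$ increases at rate $\frac34$ on $B(x',2\rho)$.

Put $z_1=x'-\rho v_1$ and $z_0=z_1-\tau_0v_0$. Since $\|z_0-y\|\le D/5$, we have $|s|\le1-D/2$ on $[y,z_0]$. On $[z_0,z_1]$, the function $s$ increases up to $s(z_1)\le1-3\rho/4$. Let $\omega$ run linearly through these two segments on $[D,1]$ and $[1,2]$, and put $\omega(t)=x'+(t-3)\rho v_1$ on $[2,4]$. Then
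$$|s(\omega(t))|\le1-3\rho/8\quad(D\le t\le\tfrac52),\qquad s(\omega(4))\ge1+3\rho/4. \tag{3.6}$$
The polygon has finitely many vertices and is Lipschitz with constant $M=4/c^2$.

*Smoothing.* Let $u$ be transversal to the closed span $E$ of the polygon and all given axes. For a small absolute constant $\eta>0$ put
$$\bar\omega(t)=\int_0^1\omega(t-\eta\zeta t)\,d\zeta,\qquad\Gamma(t)=\bar\omega(t)+\eta t\,u .$$
The curve $\bar\omega$ lies in $E$, is $M$-Lipschitz, is constant near $0$, and satisfies
$$\eta t\,\bar\omega'(t)=\omega(t)-(1-\eta)\,\omega((1-\eta)t)-\eta\,\bar\omega(t).$$
So $\Gamma$ is a $C^1$ curve in a finite-dimensional subspace, and for $0<t<t'$
$$\frac\eta2(t'-t)\le\|\Gamma(t')-\Gamma(t)\|\le(M+1)(t'-t),\qquad\|\Gamma'(t')-\Gamma'(t)\|\le\frac{3M(t'-t)}{\eta t}. \tag{3.7}$$
Also $\|\Gamma(t)-\omega(t)\|\le(M+1)\eta t$. By (3.5) and (3.6), we can therefore fix $\eta$, depending on $c$ alone, such that:

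- $b(\Gamma(t))\le-c^2t/32$ on $[0,D]$, and $|s(\Gamma(t))|\le1-\rho/4$ on $[D,\frac52]$;
- on $[\frac52,4]$, $\Gamma$ traverses a segment in $B(x',3\rho/2)$ whose unit direction $v$ satisfies $\|v-v_1\|\le\frac18$;
- $s(\Gamma(4))\ge1+\rho/2$.

In particular, $s$ increases at rate $\frac12$ along $v$ on $B(x',2\rho)$. For $t\ge D$, the other horns are avoided by transversality. Indeed, for small $\varepsilon$,
$$H_\alpha(\Gamma(t))\le\varepsilon/20-\eta D/2\le-\eta D/4 .$$

If $\varepsilon\le\rho/16$, the final segment contains a point where $s=1-\varepsilon$, and it continues beyond this point for a length of at least $\rho/4\ge4\varepsilon$. Cut the curve at distance $4\varepsilon$ beyond that point and parametrize it by arc length. By (3.7), this change of parameter is bi-Lipschitz with absolute constants. The listed estimates, together with $b(a)<0$ at the apex, now give (H1)–(H4) for a constant $\kappa$ depending only on $c,D,\rho,M,\eta$, hence only on $c$. □

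From now on $\kappa$ and $\varepsilon$ are fixed absolute constants, with $\varepsilon$ also small enough for the estimates below. We put
$$\mu=\varepsilon^2/2 .$$

### 3.4 Inserting a barrier

**Theorem 1** Let $\dim X=\infty$, let $\ell$ be a tame level of $f\in\mathcal A(\mu)$, and let $\delta>0$. Then $\ell$ is a barrier for some $\tilde f\in\mathcal A(\mu)$ satisfying
$$\tilde f(x)=f(x)\ \text{ if }|f(x)-\ell|\ge\delta,\qquad|\tilde f(x)-\ell|<\delta\ \text{ otherwise.}\qquad◇ \tag{3.8}$$

*Proof.* Choose $N\ge2$ with $(1+1/N)\max\{1,\operatorname{Lip}f\}<2$. For small $w>0$ we have $w(N+1)\le\delta$, and the function
$$s(x)=(f(wx)-\ell)/w$$
satisfies (3.1). It also belongs to $\mathcal A(\mu)$.

*Step 1: the packing.* Take a dense set $Q\subset X$ of cardinality $\operatorname{dens}X$. Well-order the triples $(q,k,\pm)$, where $q\in Q$ and $k\ge1$ is an integer, so that each has fewer than $\operatorname{dens}X$ predecessors. We treat them in this order, starting with the empty system. If, for the current system, some point $a$ satisfies $\|a-q\|<1/k$ and $b(a)<0$, we add a horn of the given sign with such an apex. Otherwise we add nothing. The current system is always small, so Lemma 5 applies.

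For the resulting system, let $H^+$ and $H^-$ be the suprema of $H_\alpha$ over the positive and the negative horns, respectively. Put
$$g=\max\{0,\,s-1,\,H^+\}-\max\{0,\,-s-1,\,H^-\}.$$
By (H4), (H2) and $h(t)=O(\varepsilon t)$, we have:

(∗) *The closed sets $\{H_\alpha\ge0\}$ are pairwise disjoint. Those of positive horns miss $\{s\le-1\}$, and those of negative horns miss $\{s\ge1\}$.*

So the two maxima in the definition of $g$ are never both positive, and $\operatorname{Lip}g\le\max\{1,\operatorname{Lip}f\}$. Moreover,
$$g=s-1\ \text{ if }s\ge2,\qquad g=s+1\ \text{ if }s\le-2,\qquad|g|\le1\ \text{ if }|s|\le2. \tag{3.9}$$

*Step 2: the level $0$ is a barrier for $g$.* Suppose that $\xi$ is a curve as in Definition 2a. If $s(\xi(0))<1$, then for small $t>0$ the point $\xi(t)$ lies in the union of the disjoint open sets $\{H_\alpha>0\}$ of positive horns. By connectedness it stays in one of them. So, in any case, $\xi(0)$ belongs to $\{s\ge1\}$ or to the set $\{H_\alpha\ge0\}$ of a positive horn.

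In the same way, $\xi(0)$ belongs to $\{s\le-1\}$ or to the set $\{H_\alpha\ge0\}$ of a negative horn. This contradicts (∗).

*Step 3: the slopes of $g$ at its zeros.* Let $g(x)=0$. Then $b(x)\le0$ at every stage of Step 1. Given a large $k$, choose $q\in Q$ with $\|q-x\|<1/k$. When $(q,k,\pm)$ was treated, Lemma 4 provided points with $b<0$ arbitrarily close to $x$. So there are horns of both signs with apex in $B(x,2/k)$. For $y=\gamma(2/k)$ on their axes,
$$\|y-x\|\le4/k,\qquad\pm g(y)\ge h(2/k)\ge2\varepsilon^2/k .$$
Thus both inequalities of (2.3) hold at $x$.

By symmetry, it suffices to consider positive values of $g$ in Steps 4–6.

*Step 4: the junctions.* On the set $\{H>0\}$ of a positive horn we have $g=\max\{H,s-1\}$. Let $t$ be active for a point $y$ of this set. By (H2), (H3) and (3.2),
$$\begin{aligned}t\le T_0&\ \Longrightarrow\ s(y)\le1-\kappa\varepsilon t+4\varepsilon^2t<1,\\ t=T&\ \Longrightarrow\ s(y)-1\ge\varepsilon-2h(T)>H(y)+\varepsilon/2.\end{aligned} \tag{3.10}$$
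Hence all active parameters lie in $(T_0,T)$ on the open set
$$Z=\{\,H>0,\ \ 0<s-1<H+\varepsilon/2\,\}.$$
In particular, $Z\subset B(\gamma(T_0),\kappa)$. Shifting an active parameter gives $H(y+\tau v)\ge H(y)+2c\tau$ for $y\in Z$ and small $\tau$ of either sign. So, on each segment in $Z$ parallel to $v$, the derivative of $H$ equals $2c$ wherever it exists. Consequently,
$$H(y+\tau v)=H(y)+2c\tau\qquad\text{if }[y,y+\tau v]\subset Z. \tag{3.11}$$
Together with (H3), this shows that $g$ increases at rate $2c$ along $v$ on convex subsets of $Z$.

*Step 5: the slopes at points with $g(x)>0$.* If $g=s-1$ near $x$, then (2.3) is inherited from $s$. Otherwise $H(x)>0$ and $H(x)\ge s(x)-1$ for some positive horn. In case of equality we have $x\in Z$, and Step 4 applies.

In the remaining case $g=H$ near $x$. If $d(x)>0$, use Lemma 3(ii). If $x=\gamma(t)$, then $0<t<T$ by Lemma 3(i) and (3.10). Lemma 3(i) also gives $H\circ\gamma=h$ near $t$. So both slopes are at least $\varepsilon^2$.

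*Step 6: tame levels.* Let $p\in h_0(G)$ be such that $1+p$ is tame for $s$. These $p$ are dense in $(0,\infty)$, since they form the intersection of two open dense sets. We show that $p$ is tame for $g$. Choose $\beta>0$ with
$$100\beta\le\min\{p,\varepsilon\},\qquad10\beta\le c\kappa^2p,\qquad[p-6\beta,p+6\beta]\subset h_0(G).$$
If $|g(x)-p|\le\beta$, one of the following holds on $B(x,\beta)$:

(a) $g=s-1$;

(b) $g=H>s-1$ for a single horn;

(c) $B(x,\beta)\subset Z$ for a single horn.

Indeed, (a) holds if $H^+(x)<s(x)-1-3\beta$. Otherwise $H^+(x)\ge p-4\beta$, so $H\ge p-5\beta$ on the ball for a single horn. Then either $H(x)>s(x)-1+3\beta$, which gives (b), or $|H-s+1|\le6\beta$ on the ball, which gives (c).

Let $r_0\le\beta/100$ be admissible in Definition 2b for $s$ at the level $1+p$. Let $|g(x)-p|\le r_0$ and $0<r\le r_0$. In case (a), both (R1) and (R2) are inherited from $s$. So we consider (b) and (c).

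*Verification of (R1).* In case (c) use Step 4. In case (b) with $d(x)>\beta$ use Lemma 3(ii).

In case (b) with $d(x)\le\beta$, let $t_y$ be active for $y\in B(x,\beta)$. Lemma 3(i) gives $\|y-\gamma(t_y)\|\le4\beta$. Hence
$$|h(t_y)-p|\le6\beta,\qquad t_y\ge p,\qquad|t_y-t_x|\le9\beta/\kappa .$$
Also $t_y<T$ by (3.10). Put $v_0=\gamma'(t_x)$. By the choice of $\beta$ and (H1), we have $h'=2c$ and $\|\gamma'-v_0\|\le c$ immediately to the right of $t_y$. So, for small $\tau>0$,
$$H(y+\tau v_0)\ge h(t_y+\tau)-\|y+\tau v_0-\gamma(t_y+\tau)\|\ge H(y)+c\tau .$$
Since this holds at every $y\in B(x,\beta)$, the function $g$ is $c$-increasing there.

*Verification of (R2).* Let $v_0$ be a direction given by (R1) on $B(x,r)$. Let $u$ be transversal to the span of $x$, $v_0$ and the axis. By (R1), there is $\tau$ with $|\tau|\le r/4$ such that
$$x_1=x+\frac{cr}{8}u+\tau v_0\quad\text{satisfies}\quad g(x_1)=g(x).$$
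We have $d(x_1)\ge cr/16$. Put $r_1=cr/1600$, and note that $r_1/300\ge c^4r$. By Lemma 3(ii), $H$ increases at rate $0.9$ along some vector $-n$ on $B(x_1,r_1)\subset B(x,r)$. In case (b) we take $x'=x_1$.

In case (c), both $H$ and $s-1$ are $\frac34$-increasing on $B(x_1,r_1)$. If $|H(x_1)-s(x_1)+1|\ge r_1/100$, then $g$ coincides with one of them on $B(x_1,r_1/300)$, and again we take $x'=x_1$.

Otherwise, the value of $s-1$ at $x_1+0.1\,r_1n$ differs from $g(x)$ by at most $0.21\,r_1$. By (H3), there is $\tau'$ with $|\tau'|\le0.42\,r_1$ such that
$$x'=x_1+0.1\,r_1n+\tau'v\quad\text{satisfies}\quad s(x')-1=g(x).$$
By (3.11), $H(x')\le g(x)-0.09\,r_1+0.0042\,r_1$. Hence $g=s-1$ on $B(x',r_1/300)$, and (R2) follows.

We have shown that $g\in\mathcal A(\mu)$.

*Step 7: returning to $f$.* Put
$$\varphi(t)=t+\operatorname{sign}(t)\min\{|t|/N,1\},\qquad\tilde f(x)=\ell+w\,\varphi(g(x/w)).$$
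The function $\varphi$ is an increasing homeomorphism of $\mathbb R$, fixes $0$, and has difference quotients in $[1,1+1/N]$. Therefore $\tilde f\in\mathcal A(\mu)$, and $\ell$ is a barrier for $\tilde f$. By (3.9), $\varphi\circ g=s$ where $|s|\ge N+1$, and $|\varphi\circ g|<N+1$ elsewhere. This gives (3.8). □

## 4 Stability without solution paths

### 4.1 The main result

**Theorem 2** There is an absolute constant $L$ with the following property. Let $X$ be an infinite-dimensional real Banach space, let $x^*\in X^*$ have norm one, and let $\delta>0$. Then there is $f:X\to\mathbb R$ such that

(i) $\operatorname{Lip}f\le2$ and $\sup_X|f-x^*|\le\delta$;

(ii) $f^{-1}$ has the global Aubin property with rank $L$;

(iii) $f$ has no solution path over any interval. ◇

*Proof.* The function $f_0=x^*$ belongs to $\mathcal A(\mu)$, and all its levels are tame. Let $I_1,I_2,\dots$ enumerate the nonempty open intervals with rational endpoints. Given $f_{k-1}\in\mathcal A(\mu)$, choose a tame level $\ell_k\in I_k$ different from $\ell_1,\dots,\ell_{k-1}$. Then choose $\delta_k>0$ with
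$$\delta_k\le2^{-k-1}\delta,\qquad\delta_k<|\ell_k-\ell_j|\quad(j<k).$$
Let $f_k$ be given by Theorem 1 for $f_{k-1}$, $\ell_k$ and $\delta_k$.

By (3.8), $|f_k-f_{k-1}|\le2\delta_k$. So $f_k$ converges uniformly to a function $f$ satisfying (i). Lemma 2 gives (ii) with $L=1/\mu$.

Again by (3.8), $f_k(x)-\ell_j$ has the same sign as $f_j(x)-\ell_j$ for all $k\ge j$. Passing to the limit, we obtain
$$f(x)>\ell_j\ \Rightarrow\ f_j(x)>\ell_j,\qquad f(x)<\ell_j\ \Rightarrow\ f_j(x)<\ell_j .$$
Hence every $\ell_j$ is a barrier for $f$. Each nondegenerate interval contains some $\ell_j$ in its interior, and a solution path over this interval would contradict Definition 2a. □

So the answer to our question depends on the dimension alone.

**Corollary 1** For a real Banach space $X\neq\{0\}$, the following are equivalent.

1. $\dim X<\infty$.
2. For every Banach space $P$, every Lipschitz $f:X\to P$ with (2.1), every $x$ and every $\pi\ne f(x)$, some Lipschitz solution path over $[f(x),\pi]$ starts at $x$.
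3. Every Lipschitz $f:X\to\mathbb R$ with (2.1) has at least one solution path. ◇

*Proof.* All $\lambda$-runs to $\pi$ that start at $x$ stay in $B(x,\|\pi-f(x)\|/\lambda)$. So 1 implies 2, by Remark 1(i) and Lemma 1. Clearly 2 implies 3, and 3 implies 1 by Theorem 2. □

### 4.2 Consequences for solution methods

**Corollary 2** Let $f$ be as in Theorem 2.

(i) For $\lambda<1/L$ and $p\neq\pi$, there are $\lambda$-runs from $p$ to $\pi$ with arbitrarily small mesh and any initial point in $S(p)$. However, no compact set contains such runs with arbitrarily small mesh.

(ii) If $Y\subset X$ is a finite-dimensional affine subspace, then $(f|_Y)^{-1}$ has the Aubin property at no point of its graph.

(iii) The function $f$ satisfies (2.3) with $\mu=1/L$, but it is strictly decreasing along no continuous curve defined on a nondegenerate interval. ◇

*Proof.* Statement (i) follows from Remark 1(i) and Lemma 1.

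For (ii), suppose that the Aubin property holds at $(f(x),x)$. For some $\lambda>0$ and some $\pi\ne f(x)$ close to $f(x)$, it yields $\lambda$-runs from $f(x)$ to $\pi$ with arbitrarily small mesh. They all lie in the compact set $Y\cap B(x,|\pi-f(x)|/\lambda)$. Lemma 1 then contradicts Theorem 2(iii).

Statement (iii) follows from (2.1) and Remark 1(ii). □

A near-steepest descent curve in the sense of [3, Definition 2.13] would decrease $f$ at rate at least $1/L$. Thus, without the compactness assumption in [3, Theorem 3.4], such curves may be missing at all initial points simultaneously, and this occurs in every infinite-dimensional Banach space. The discrete characterization of the Aubin property in [8] remains valid for $f$. What Theorem 2 excludes is an analogue in terms of solution paths or strict descent curves, even for a single Lipschitz equation in Hilbert space.

**Remark 2** We have excluded strictly monotone curves, which are the ones relevant to (2.2). We make no claim about weakly monotone curves that may travel inside level sets. The constant $L$ obtained here is very large, and we have not tried to optimize it. ◇
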